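# The Price of Learning the Weights in Adversarially Robust Hypothesis Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust hypothesis transfer builds a predictor from a weighted sum of $k$ frozen auxiliary hypotheses. We ask how well the weights can be learned from $n$ examples. The learner must output weights, and it competes with the best convex combination. We work at constant confidence and take the worst case over bounded auxiliary hypotheses and a fixed base predictor.

Without an attacker, every Lipschitz loss admits excess risk $O(\sqrt{\log k/n})$. Under $\ell_p$ attacks, we show that the minimax excess risk for the ramp loss is, up to constants,

$$\frac{k^{1/4}}{\sqrt n}\quad\text{if }k\le n^{2/3},\qquad \min\Big\{1,\Big(\frac{\log(ek/n^{2/3})}{n}\Big)^{1/3}\Big\}\quad\text{otherwise}.$$

At high accuracy, the sample complexity therefore grows like $\sqrt k$ instead of $\log k$. More generally, for every bounded, nonincreasing, nonconstant Lipschitz loss, we express the minimax rate, up to powers of $\log n$, through a modulus of nonconvexity of the loss. The upper bounds come from an explicit, though computationally inefficient, learning rule.

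## 1. Introduction

A model that is accurate on clean inputs can often be broken by small, deliberate perturbations. Adversarial training (Madry et al., 2018) is the usual remedy, but it is expensive, which makes it attractive to reuse trained models. In hypothesis transfer learning, the learner receives frozen auxiliary hypotheses $f_1,\dots,f_k$ and predicts with

$$h_\beta=h+\sum_{j=1}^k\beta_jf_j .$$

Wang & Arora (2024) analyze this model under attack. Their guarantees improve with the quality of the weighted combination, so much depends on $\beta$. They fix $\beta$, train $h$, and suggest choosing $\beta$ by cross-validation or joint minimization. Their Rademacher bound is stated uniformly over $\beta$. This suggests that finding good convex weights adds about $\sqrt{\log k/n}$ to the risk, as it does without an attacker.

We isolate this step by fixing $h$ and learning $\beta$. Our contributions are as follows.

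In Section 3, we determine the minimax excess robust risk over worst-case auxiliary hypotheses, for learners that output weights. The result holds for each bounded, nonincreasing, nonconstant Lipschitz loss, up to powers of $\log n$. For losses with a concave kink it is sharp up to constants, and the rate is $k^{1/4}/\sqrt n$ until $k=n^{2/3}$. For 1-Lipschitz, $H$-smooth losses, the worst-case rate is $\sqrt{H\log k/n}$ up to one factor of $\log n$, provided $4\le H\le k^{1/4}$ and $n\ge H^3\log k$. Without an attacker the factor $\sqrt H$ is absent.

In Section 4, we give the learner behind the upper bounds. Uniform convergence over the weights fails. The learner instead builds a small set of candidates that approximates good weights from one side, and then validates.

### 1.1. Related Work

**Hypothesis Transfer and Aggregation.** Kuzborskij & Orabona (2017) prove fast rates for transfer from auxiliary hypotheses with smooth losses, and Wang & Arora (2024) build on their analysis. Learning the weights is the convex aggregation problem. Tsybakov (2003) finds its optimal rate for squared loss, which changes form at $k=\sqrt n$. For convex Lipschitz losses, mirror descent achieves $O(\sqrt{\log k/n})$ (Juditsky et al., 2005), and the argument survives attacks. For nonconvex Lipschitz losses without attacks, the same rate follows from contraction (Bartlett & Mendelson, 2002). With both attacks and nonconvexity, the bounds we know of are this clean rate from below and the generic covering bound $O(\sqrt{k/n})$ from above.

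**Robust Learnability.** Montasser et al. (2019) show that some VC classes have no proper robust learner. Improper learners, in contrast, match the usual VC rates, as shown by Montasser (2026) in the realizable case and by Hanneke & Shaeiri (2026) in both the realizable and agnostic cases. Closest to our upper bound, Attias & Hanneke (2023) prove that convex classes of finite fat-shattering dimension are properly learnable under robust $\ell_p$ regression losses. We quantify the cost of proper learning for a finite convex hull under nonconvex margin losses.

**Failures of Uniform Convergence.** Shalev-Shwartz et al. (2010), Feldman (2016), and Burla & Livni (2026) construct convex problems on which empirical minimization fails. Magen & Shamir (2023) show that a nonzero initialization can destroy uniform convergence. These convex problems remain learnable by gradient methods. We borrow Feldman's device of penalizing a random subset of separated points. We combine it with examples that penalize averaging those points, which gives a lower bound for every learner of the weights.

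## 2. Problem Setup

**Notation.** Let $k\ge2$, let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and write $[N]=\{1,\dots,N\}$. Logarithms are natural. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless we say otherwise. Examples $z=(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn i.i.d. from an unknown distribution $\mathcal D$.

**Assumption 1.** (1) The loss $\phi:\mathbb R\to[0,1]$ is nonincreasing and 1-Lipschitz. (2) There are $t_0\in\mathbb R$ and $\tau\in(0,1]$ such that $\phi(t_0-v)\ge\phi(t_0)+\tau v$ for $0\le v\le\tau$.

Part (2) only quantifies that $\phi$ is nonconstant: it holds for some $\tau$ at any point where $\phi'<0$. Bounded smooth functions are Lipschitz, so the nonconstant losses of Wang & Arora (2024) qualify after rescaling.

**Adversarial Attacks.** The base predictor $h:\mathbb R^d\to\mathbb R$ and the auxiliary hypotheses $f_j:\mathbb R^d\to[-1,1]$ are continuous. The robust margin, loss and risk of $\beta\in\mathbb R^k$ are

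$$m_z(\beta)=\min_{\|\tilde x-x\|_p\le\alpha}y\,h_\beta(\tilde x),\qquad \ell_z(\beta)=\phi(m_z(\beta)),\qquad L(\beta)=\mathbb E_z\,\ell_z(\beta).$$

Both $m_z$ and $\ell_z$ are 1-Lipschitz in the $\ell_1$ norm. We write $\widehat L$ for the empirical robust risk.

### 2.1. Learning the Weights

A *transfer problem* is a tuple $(d,p,\alpha,h,f_1,\dots,f_k)$, which the learner knows. The excess risk of $\beta$ is $\operatorname{ex}(\beta)=L(\beta)-\min_{\Delta_k}L$.

**Definition (Minimax excess risk).** $\mathcal E_\phi(n,k)$ is the infimum of all $\varepsilon$ with the following property. Every transfer problem has a possibly randomized learner that, for every $\mathcal D$, maps $n$ examples to $\hat\beta\in\Delta_k$ with $\Pr(\operatorname{ex}(\hat\beta)\le\varepsilon)\ge3/4$.

### 2.2. Modulus of Nonconvexity

**Definition.** For $r\geq0$, let

$$\omega(r)=\sup_{t\in\mathbb R,\ 0\le v\le r}\Big[\phi(t)-\frac{\phi(t-v)+\phi(t+v)}2\Big].$$

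The loss is *$\kappa$-regular* if $\omega(r/\kappa)<\omega(r)/4$ for all $r\in(0,1]$.

For integers $s\ge1$, put

$$\gamma_s=\max\{\omega(s^{-1/2}),\,1/s\},\qquad K_s=\log\binom{k+s}{s},\qquad \psi_s=\min\Big\{\gamma_s,\sqrt{\gamma_sK_s/n}\Big\}.$$

We use the scales $\mathbb S=\{1,4,16,\dots\}$ and define

$$\Gamma=\max_{s\in\mathbb S,\ s\le k}\psi_s .$$

## 3. Minimax Excess Robust Risk

### 3.1. A Characterization for Each Loss

**Theorem 3.1.** Under Assumption 1, for all $n\ge1$ and $k\ge2$,

$$\frac{c_\tau\,\Gamma}{\log(en)}\ \le\ \mathcal E_\phi(n,k)\ \le\ C\sum_{s\in\mathbb S}\psi_s\ \le\ C'\,\Gamma\log^{3/2}(en),$$

where $c_\tau>0$ depends only on $\tau$. If $\phi$ is $\kappa$-regular, the lower bound improves to $c_{\tau,\kappa}\Gamma$. Both lower bounds hold for each fixed $d$, $p$ and $\alpha>0$, even if the learner may output any $\hat\beta\in\mathbb R^k$.

The formula has the following interpretation. The robust margin is concave in $\beta$. With a convex loss, an undecided learner could therefore average its candidates at no cost. However, the simplex contains $e^{\Omega(K_s)}$ candidates whose margins differ by order $s^{-1/2}$, and averaging them can cost about $\gamma_s$. This forces a choice. On examples of total probability about $\gamma_s$, the attacker can then give the candidates unrelated losses. Selecting among them costs $\psi_s$.

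The lower bound uses the full freedom of bounded auxiliary hypotheses. Ours are piecewise linear with a very large number of pieces.

### 3.2. Explicit Rates

**Corollary 3.2.** Suppose Assumption 1 holds and $c_1r^q\le\omega(r)\le c_2r^q$ on $(0,1]$, where $q\in[1,2)$ and $c_1,c_2>0$. Let $n_q=n^{2/(2+q)}$. Then, with constants depending only on $\tau,q,c_1,c_2$,

$$\mathcal E_\phi(n,k)\asymp\begin{cases}\sqrt{k^{1-q/2}/n}, & k\le n_q,\\[4pt] \min\Big\{1,\Big(\dfrac{\log(ek/n_q)}n\Big)^{q/(2+q)}\Big\}, & k>n_q.\end{cases}$$

Any loss with a concave kink has $q=1$. This includes the ramp loss $\phi_{\rm ramp}(t)=\min\{1,(1-t)_+\}$ and gives the rate in the abstract. In particular, reaching excess risk $\varepsilon\le c/\sqrt k$ takes $\Theta(\sqrt k/\varepsilon^2)$ examples. The losses $\frac12\exp(-t_+^q)$ realize every $q\in[1,2)$.

For smooth losses, consider the smoothed ramp $\phi_H(t)=H\int_0^{1/H}\phi_{\rm ramp}(t-v)\,dv$. It is 1-Lipschitz and $H$-smooth.

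**Corollary 3.3.** Let $H\ge4$. Every $H$-smooth loss satisfying Assumption 1 has

$$\mathcal E_\phi(n,k)\le C\sqrt{\frac{H\log k}{n}}\,\log(en).$$

If $H\le k^{1/4}$ and $n\ge H^3\log k$, then $\mathcal E_{\phi_H}(n,k)\ge c\sqrt{H\log k/n}$.

For $\phi_{\rm ramp}$ and $\phi_H$, the lower bounds for outputs in $\Delta_k$ already hold with $h=0$ (Remark A.5).

To compare, Theorem A.5 of Wang & Arora (2024) assigns complexity $O(\sqrt{H\rho/n})$ to the weights $\{\Psi(\beta)\le\rho\}$, where $\Psi$ is 1-strongly convex. For $k\ge3$, the admissible choice $\Psi(\beta)=\frac{\log k}2\|\beta\|_{1+1/\log k}^2$ covers the simplex with $\rho=\frac12\log k$. By Corollary 3.3, no learner of the weights can improve on this rate in the stated range. In particular, $\sqrt H$ cannot be replaced by the Lipschitz constant, as it can without attacks.

The rate is attainable up to $\log n$, but uniform convergence does not give it. This follows by adapting the construction of Feldman (2016).

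**Proposition 3.4.** Suppose Assumption 1 holds and $k\ge Cn$. There are a transfer problem and a distribution such that, for every sample of size $n$, some minimizer $\beta$ of $\widehat L$ over $\Delta_k$ satisfies $L(\beta)-\widehat L(\beta)=\operatorname{ex}(\beta)\ge\tau^2/32$. One may take $h=0$ if the bound on the $f_j$ is relaxed to $|t_0|+1$.

By symmetrization, the uniform bound in their Theorem A.5 therefore cannot hold as stated. Its proof treats the optimal perturbation as fixed, although that perturbation depends on the hypothesis. The proposition does not concern their statements for a fixed $\beta$.

## 4. Excess Risk Bounds via Guided Multiplicative Weights

The learner runs exponentiated gradient updates (Kivinen & Warmuth, 1997) with occasional integer corrections. It tries every short list of corrections and validates the results. Enumerating the runs of a learner in this way is an idea of Ben-David et al. (2009) and Hopkins et al. (2022).

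We first need a substitute for $\phi'$ at each scale.

**Lemma 4.1.** Under Assumption 1, for each $s\in\mathbb S$ there is a measurable $\phi_s':\mathbb R\to[-1,0]$ such that, for all $t,v\in\mathbb R$,

$$\phi(t+v)-\phi(t)\ge\phi_s'(t)\,v-2\gamma_s-4\gamma_ssv^2 .$$

Let $g_z(w)=y\,(f_1(\tilde x),\dots,f_k(\tilde x))$, where $\tilde x$ is a measurably chosen optimal attack against $w$. Fix $s\in\mathbb S$ and let $T=\lfloor880K_1/\gamma_s^2\rfloor$. For $0\le t<T$, draw an example $z_t$ and an independent coin $\xi_t\sim\mathrm{Bernoulli}(s\gamma_s^2)$.

- A *start* is a point $w_0\in\Delta_k$ proportional to $(n_1+1,\dots,n_k+1)$, where the $n_j$ are nonnegative integers with sum at most $s$.
- An *advice list* is a finite sequence of integers $\zeta$ whose cost $\sum(1+\zeta^2)$ is at most $880K_s$.

A start and an advice list define a run. If $\xi_t=1$, let $\zeta_t$ be the next unread entry of the list, or zero if none remains. Update

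$$w_{t+1,j}\propto w_{t,j}\exp\big(\lambda_t\,g_{z_t}(w_t)_j\big),\qquad \lambda_t=-\frac{\gamma_s}{44}\,\phi_s'(m_{z_t}(w_t))+\frac{\xi_t\zeta_t}{2\sqrt s}.\tag{1}$$

Let $\mathcal C_s$ contain the iterates $w_0,\dots,w_T$ of all runs. We measure how well $w$ replaces $u$ by

$$\mathsf d(w,u)=L(w)-L(u)+\tfrac12\,\mathbb E_z\big(\ell_z(w)-\ell_z(u)\big)^2 .$$

This quantity is asymmetric. It can be small when the two losses are far apart, provided $w$ has correspondingly smaller risk.

**Lemma 4.2.** Under Assumption 1, $\log|\mathcal C_s|\le CK_s$. For each $u\in\Delta_k$, with probability at least $0.9$, some $w\in\mathcal C_s$ satisfies $\mathsf d(w,u)\le14\gamma_s$.

Let $S$ be the smallest $s\in\mathbb S$ with

$$\gamma_s\le200\max\big\{K_s/n,\sqrt{K_1/n}\big\}.\tag{2}$$

If $S=1$, the learner returns any point of $\Delta_k$. Otherwise it builds $\mathcal C_S$ from the first half of the sample. It then returns a minimizer over $\mathcal C_S$ of the empirical robust risk on the second half.

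**Theorem 4.3.** Under Assumption 1, this learner satisfies $\operatorname{ex}(\hat\beta)\le C\sum_{s\in\mathbb S}\psi_s$ with probability at least $0.8$.

## 5. Conclusion and Discussion

Under attack, the worst-case cost of learning convex weights depends on how far the loss is from convex at small scales. For the ramp loss, the dependence on the number of auxiliary hypotheses changes from logarithmic to polynomial at high accuracy.

Several questions remain. A factor of $\log n$ separates our bounds for smooth losses. The lower bound does not cover learners that combine the auxiliary hypotheses nonlinearly or retrain the base predictor. It would also be useful to know which structural assumptions on pretrained models restore the clean rate.

## A. Proofs for Section 3

**Lemma A.1.** Under Assumption 1, the following hold.

1. $\omega(r)\le r/2$, $\omega(jr)\le j^2\omega(r)$ for integers $j\geq1$, and $\omega(1)\ge\tau^4/8$.
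2. For $s\in\mathbb S$, we have $1/s\le\gamma_s\le s^{-1/2}$, $\gamma_s/4\le\gamma_{4s}\le\gamma_s$, and $\omega(s^{-1/2})\ge\tau^4\gamma_s/8$.
3. $K_s\le K_{4s}\le4K_s$, and
$$\max\{\log(s+1),\,s\log(1+k/s)\}\le K_s\le s\min\{\log(k+1),\,\log(e(1+k/s))\}.$$
The displayed bounds also hold with $s$ and $k$ exchanged.
4. $\Gamma\ge\psi_1\ge n^{-1/2}$, and $\sum_{s\in\mathbb S,\,s>n}\psi_s\le2n^{-1/2}$.

*Proof.* The first bound follows from monotonicity and the Lipschitz property. The second holds because a second difference with step $jv$ is a sum of $j^2$ second differences with step $v$.

For the third, let $\delta_i=\phi(t_0-(i+1)\tau)-\phi(t_0-i\tau)\geq0$. Then $\delta_0\ge\tau^2$ and $\delta_i-\delta_{i+1}\le2\omega(1)$. Since $\sum_i\delta_i\le1$, some $i\le2/\tau^2$ has $\delta_i<\tau^2/2$. Hence $\omega(1)\ge\tau^4/8$.

Part 2 follows from part 1. Part 3 follows from $K_s=\sum_{i=1}^s\log(1+k/i)$ and standard binomial estimates. Part 4 uses $\gamma_1=1$, $K_1>1$ and $\gamma_s\le s^{-1/2}$. ∎

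The next lemma finds an interval on which the symmetrized loss is smallest at the endpoints.

**Lemma A.2.** Let $\bar r,v_0>0$ satisfy $\omega(v_0)<\omega(\bar r)/4$, and set

$$b=\frac{\omega(\bar r)}{8\log(1+\bar r^2/v_0^2)}.$$

There are $t_1\in\mathbb R$ and $r\in(0,\bar r]$ such that $F(v)=\phi(t_1)-\frac12\phi(t_1-v)-\frac12\phi(t_1+v)$ satisfies

$$F(r)-F(rx)\ge b(1-x^2)\qquad\text{for all }|x|\le1 .$$

*Proof.* Choose any $t_1$ with $\max_{[0,\bar r]}F\ge\omega(\bar r)/2$. Let $r$ maximize $F(v)-2b\log(1+v^2/v_0^2)$ over $[0,\bar r]$. The maximum is at least $\omega(\bar r)/4$. Thus $\omega(r)\ge F(r)>\omega(v_0)$, and so $r>v_0$. Since $F$ is even and $\log y\ge1-1/y$,

$$F(r)-F(rx)\ge2b\log\frac{v_0^2+r^2}{v_0^2+r^2x^2}\ge\frac{2br^2(1-x^2)}{v_0^2+r^2}\ge b(1-x^2).\qquad∎$$

We now construct the candidates. Each one stores a sign vector twice: once directly, and once in a representation of the type introduced by Kashin (1977).

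**Lemma A.3.** For each integer $1\le s\le k$, there are $D\ge1$ and $N\ge2$ with $\log N\ge cK_s$, together with vectors $\sigma_a\in\{\pm1\}^D$, $u_a\in\Delta_k$ and $A_i,B_a\in[-1,1]^k$, for $a\in[N]$ and $i\in[D]$, such that

$$\langle\sigma_a,\sigma_{a'}\rangle\le\frac D2\ \ (a\ne a'),\qquad \langle A_i,u_a\rangle=\frac{\sigma_{a,i}}{8\sqrt s},\qquad \langle B_a,u_{a'}\rangle=\frac{\langle\sigma_a,\sigma_{a'}\rangle}{2D}.$$

*Proof.* If $k<130$, then $K_s$ is bounded. Take $N=2$, $D=1$, $\sigma_1=1$, $\sigma_2=-1$, and let $u_1,u_2$ be two distinct vertices of the simplex. Set $A_1=(u_1-u_2)/(8\sqrt s)$ and $B_a=\sigma_a(u_1-u_2)/2$.

Otherwise, let

$$J=\min\{s,\lfloor k/130\rfloor\},\qquad m=\lfloor\log_2(k/(65J))\rfloor\ge1,\qquad D=Jm .$$

Then $s\le260J$ and $\log(2ek/s)\le8m$, so $K_s\lesssim D$. By Hoeffding's inequality, a fixed sign vector has inner product above $D/2$ with at most an $e^{-D/8}$ fraction of the cube. Greedy selection gives $N\ge e^{D/8}>1$ vectors $\sigma_a$ with the first property. View each as a $J\times m$ matrix.

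Among the $k$ coordinates, form $65J$ disjoint groups, each indexed by $v\in\{\pm1\}^m$. All entries not specified below are zero.

*The first $J$ groups.* In group $i$, let $u_a$ put mass $1/(2J)$ on the index $v=\sigma_a(i,\cdot)$. Set $B_a(i,v)=\langle v,\sigma_a(i,\cdot)\rangle/m$. This gives the third property.

*The other $M=64J$ groups.* Draw $X_1,\dots,X_M$ independently and uniformly from $\{\pm1\}^J$. For a unit vector $y$, the bound $\mathbb E\langle X_1,y\rangle^4\le3$ and Hölder's inequality give $\mathbb E|\langle X_1,y\rangle|\ge1/\sqrt3$. By symmetrization and contraction,

$$\mathbb E\sup_{\|y\|_2=1}\Big[\mathbb E|\langle X_1,y\rangle|-\frac1M\sum_j|\langle X_j,y\rangle|\Big]\le2\sqrt{J/M}=\frac14 .$$

We can thus fix the $X_j$ so that $\frac1M\sum_j|\langle X_j,y\rangle|\ge\|y\|_2/4$ for all $y$. The left side is the support function of $\{\frac1M\sum_j\theta_jX_j:|\theta_j|\le1\}$, so this set contains the Euclidean ball of radius $1/4$. For each $a$ and $l\in[m]$, choose $\theta^a_{j,l}\in[-1,1]$ with

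$$\frac1M\sum_j\theta^a_{j,l}X_j=\frac{\sigma_a(\cdot,l)}{4\sqrt J}.$$

In the $j$-th of these groups, let $u_a$ spread mass $1/(2M)$ according to the product distribution on $\{\pm1\}^m$ with mean $(\theta^a_{j,l})_l$. Set $A_{(i,l)}(j,v)=\sqrt{J/s}\,X_{j,i}v_l$. This gives the second property, and $u_a$ has total mass one. ∎

**Lemma A.4.** Fix $d$, $p$ and $\alpha>0$. Consider finitely many functions on $\mathbb R^k$, each a minimum of finitely many affine functions with slopes in $[-1,1]^k$. There is a transfer problem in which they are the robust margins of distinct examples.

*Proof.* All hypotheses depend only on the first input coordinate. Give the examples label $+1$ and space them $3\alpha$ apart. In each attack interval, place knots that include both endpoints. Assign the affine pieces of the corresponding function to these knots, repeating a piece if necessary.

At a knot with piece $c+\langle g,\beta\rangle$, set $h=c$ and $f_j=g_j$. Interpolate linearly between all knots and extend by constants. For every $\beta$, the minimum of $h_\beta$ over an attack interval is attained at a knot. ∎

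**Proof of Theorem 3.1.** We begin with the lower bound. Let $s$ attain $\Gamma$, and put $\bar r=1/(16\sqrt s)$. By Lemma A.1,

$$\omega(\bar r)\ge\tau^4\gamma_s/2048\qquad\text{and}\qquad\gamma_s\ge\Gamma\ge n^{-1/2}.$$

Apply Lemma A.2 with $v_0=\omega(\bar r)/4$. This is allowed because $\omega(v_0)\le v_0/2$. If $\phi$ is $\kappa$-regular, use $v_0=\bar r/\kappa$ instead. We obtain $t_1,r,b$ with $b\le F(r)\le1$ and, respectively,

$$b\ge c_\tau\gamma_s/\log(en)\qquad\text{or}\qquad b\ge c_{\tau,\kappa}\gamma_s.\tag{3}$$

*Step 1: the examples.* Take the vectors of Lemma A.3, and let $Q=\operatorname{conv}\{u_a\}$. We use three kinds of examples.

- The *anchor* has margin $t_0-\frac14\operatorname{dist}_1(\beta,Q)$.
- For $i\in[D]$, the two *probes* have margins $t_1\pm8\sqrt s\,r\langle A_i,\beta\rangle$.
- For $V\subseteq[N]$, the *test* $V$ has margin $t_0-\frac14\max_{a\in V}\big(\langle B_a,\beta\rangle-\frac14\big)_+$. An empty maximum is zero.

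By linear programming duality, $\operatorname{dist}_1(\beta,Q)$ is the maximum of $\langle g,\beta\rangle-\max_a\langle g,u_a\rangle$ over a finite set of $g\in[-1,1]^k$. Also $8\sqrt s\,r\le1/2$. Hence Lemma A.4 realizes all these margins in one transfer problem.

Since $\langle B_a,u_a\rangle=1/2$ and $\langle B_{a'},u_a\rangle\le1/4$ for $a'\neq a$, the loss of $u_a$ on test $V$ is

$$\phi(t_0)+\chi\,\mathbf 1[a\in V],\qquad \chi=\phi(t_0-1/16)-\phi(t_0)\ge\tau^2/16.\tag{4}$$

*Step 2: the distributions.* Set

$$\pi_1=\frac{\tau^2}{16},\qquad\pi_2=\pi_1b,\qquad\theta=\min\Big\{1,\sqrt{\frac{\log N}{6n\pi_2}}\Big\}.$$

Under $\mathcal D_0$, draw a uniform probe with probability $\pi_1$, a uniform test with probability $\pi_2$, and the anchor otherwise. For $a\in[N]$, define $\mathcal D_a$ in the same way, except that $a$ belongs to $V$ with probability $(1-\theta)/2$, independently of the other indices. Then

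$$\mathrm{KL}(\mathcal D_a^n\|\mathcal D_0^n)\le n\pi_2\theta^2\le\tfrac16\log N.\tag{5}$$

Write $L_a$ for the risk under $\mathcal D_a$. All candidates have the same anchor loss and the same mean probe loss, $\phi(t_1)-F(r)$. By (4), for $a'\ne a$,

$$L_a(u_{a'})-L_a(u_a)=\varepsilon_0:=\pi_2\chi\theta/2.\tag{6}$$

*Step 3: rounding to a candidate.* We claim that every $\beta\in\mathbb R^k$ has an index $a'$ with $L_a(\beta)\ge L_a(u_{a'})$ for all $a$.

Let $\beta'$ be a nearest point of $Q$ in $\ell_1$, at distance $\delta$. Moving from $\beta$ to $\beta'$ lowers the anchor loss by at least

$$\tau\min\{\delta/4,\tau\}\ge\frac{\tau^2}4\min\{\delta,1\}.$$

It raises every other loss by at most $\min\{\delta,1\}$. The anchor has probability at least $1/2$, and the other examples have total probability at most $\tau^2/8$. Thus $L_a(\beta)\ge L_a(\beta')$.

Write $\beta'=\sum_j\mu_ju_j$ as a convex combination, and let $a'$ maximize $\mu_j$. The vector $x=\sum_j\mu_j\sigma_j$ lies in $[-1,1]^D$ and satisfies

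$$\frac{\|x\|_2^2}D\le\frac12+\frac12\sum_j\mu_j^2\le\frac{1+\mu_{a'}}2 .$$

The mean probe loss of $\beta'$ is $\phi(t_1)-\frac1D\sum_iF(rx_i)$. By Lemma A.2, moving to $u_{a'}$ lowers it by at least $b(1-\mu_{a'})/2$. Test losses are $\frac14$-Lipschitz and $\|\beta'-u_{a'}\|_1\le2(1-\mu_{a'})$, so each rises by at most $(1-\mu_{a'})/2$. Since $\pi_2=\pi_1b$, the claim follows.

*Step 4: testing.* We use Fano's argument. By Step 3 and (6), the sets $G_a=\{\beta:L_a(\beta)-\min_{\Delta_k}L_a<\varepsilon_0\}$ are disjoint. Suppose that, under every $\mathcal D_a$, a learner lands in $G_a$ with probability at least $3/4$. Under $\mathcal D_0$, some $G_a$ has probability at most $1/N$. For this $a$, data processing gives

$$\mathrm{KL}(\mathcal D_a^n\|\mathcal D_0^n)\ge\mathrm{kl}(3/4,1/N)>\tfrac16\log N,$$

where $\mathrm{kl}$ is the divergence between Bernoulli laws. The last inequality holds because $\mathrm{kl}(3/4,1/2)>0.13$, and $\mathrm{kl}(3/4,1/N)\ge\frac34\log N-0.57$ for $N\ge3$. This contradicts (5). Therefore

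$$\mathcal E_\phi(n,k)\ge\varepsilon_0\ge c_\tau\min\big\{b,\sqrt{bK_s/n}\big\},$$

and (3) gives both lower bounds.

*The upper bounds.* The first is Theorem 4.3. For the second, the terms with $s>n$ sum to at most $2\Gamma$. There are $O(\log(en))$ other terms, and those with $s\le k$ are at most $\Gamma$.

If $k<s\le n$, let $s'$ be the element of $\mathbb S$ in $(k/4,k]$. Then $\gamma_s\le\gamma_{s'}$ and $K_s\le k\log(n+1)\lesssim K_{s'}\log(en)$. Hence $\psi_s\lesssim\Gamma\sqrt{\log(en)}$. ∎

**Remark A.5.** On $\Delta_k$, replacing $(h,f_j)$ by $(0,f_j+h)$ changes no predictor. At each knot of the construction, $f_j+h$ is within $1/2$ of $t_0$ (for the anchor and tests) or of $t_1$ (for the probes). For $\phi_{\rm ramp}$, and for $\phi_H$ with $H\ge4$, we may take $t_0=1/2$ and $t_1=0$. The new hypotheses then take values in $[-1,1]$.

**Proof of Corollary 3.2.** Constants here may depend on $\tau,q,c_1,c_2$. The loss is $\kappa$-regular for large $\kappa$, and $\gamma_s\asymp s^{-q/2}$. For $s\le k$ we have $K_s\asymp s\log(ek/s)$. Let $R$ be the claimed rate. By Theorem 3.1, it suffices to prove $\sum_s\psi_s\lesssim R\lesssim\Gamma$.

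If $k\le n_q$, then

$$\psi_s\lesssim R\sqrt{(s/k)^{1-q/2}\log(ek/s)}\ \ (s\le k),\qquad \psi_s\lesssim R\sqrt{(k/s)^{q/2}\log(es/k)}\ \ (s>k).$$

These bounds sum to $O(R)$ over $\mathbb S$. Since $k^{-q/2}\ge R$, the scale in $(k/4,k]$ has $\psi_s\gtrsim R$.

If $k>n_q$, let $\Lambda=\log(ek/n_q)$. When $\Lambda\ge n$, we have $R=1$, $\psi_1\gtrsim1$ and $\sum_s\psi_s\le2$. Otherwise put $s_*=(n/\Lambda)^{2/(2+q)}\in[1,k]$. Then

$$\Lambda\le\log(ek/s_*)\le2\Lambda,\qquad R=s_*^{-q/2}=\sqrt{s_*^{1-q/2}\Lambda/n}.$$

It follows that

$$\psi_s\lesssim R\sqrt{(s/s_*)^{1-q/2}\log(es_*/s)}\ \ (s\le s_*),\qquad \psi_s\lesssim R\,(s_*/s)^{q/2}\ \ (s>s_*).$$

Again the sum is $O(R)$, and the scale in $(s_*/4,s_*]$ has $\psi_s\gtrsim R$. ∎

**Proof of Corollary 3.3.** Smoothness gives $\omega(r)\le Hr^2/2$. Hence $\gamma_s\le H/s$ and $\psi_s\le\sqrt{H\log(k+1)/n}$. Sum this over the scales $s\le n$, and bound the rest by Lemma A.1(4).

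The loss $\phi_H$ equals $1$ for $t\le0$, equals $1-Ht^2/2$ on $[0,1/H]$, and equals $1-t+1/(2H)$ on $[1/H,1]$. It satisfies Assumption 1 with $t_0=1/2$ and $\tau=1/4$. Evaluating the second difference at $t=0$ for the lower bound, we get

$$\tfrac14\min\{Hr^2,r\}\le\omega(r)\le\tfrac12\min\{Hr^2,r\}\qquad(0<r\le1).$$

Thus $\phi_H$ is 9-regular. The scale $s\in(H^2/4,H^2]$ has $\gamma_s\ge1/(4H)$. It also has $K_s\ge(H^2\log k)/8$, because $s\le\sqrt k$. Therefore

$$\Gamma\gtrsim\min\big\{1/H,\sqrt{H\log k/n}\big\}=\sqrt{H\log k/n},$$

and Theorem 3.1 applies. ∎

**Proof of Proposition 3.4.** Use Lemma A.3 with $s=k$. Since $K_k\ge k\log2$, we have $N\ge2^{2n}$ when $C$ is large. Label $2^{2n}$ of the candidates by the subsets $a\subseteq[2n]$. Let $\mathcal D$ be uniform on the $2n$ tests $V_i=\{a:i\in a\}$.

Every test loss is at least $\phi(t_0)$, and $u_\emptyset$ attains this value on all tests. Given a sample, let $a$ be the set of unseen indices, so that $|a|\ge n$. By (4), $\widehat L(u_a)=\phi(t_0)$ and $L(u_a)\ge\phi(t_0)+\chi/2$. The statement about $h=0$ follows from Remark A.5. ∎

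## B. Proofs for Section 4

**Proof of Lemma 4.1.** We use a classical argument for approximately convex functions (cf. Hyers & Ulam, 1952). Write $\gamma=\gamma_s$. By Lemma A.1,

$$\omega(v)\le\lceil v\sqrt s\rceil^2\gamma\le\gamma+4\gamma sv^2 .$$

Hence $G(t)=\phi(t)+4\gamma st^2$ satisfies $G(t)\le\frac12G(t-v)+\frac12G(t+v)+\gamma$ for all $t,v$.

On any compact interval, let $\mu$ be the largest excess of $G$ over its chord. Apply the last inequality at a maximizer, with $v$ equal to its distance from the nearer endpoint. This gives $\mu\le\mu/2+\gamma$. The convex envelope $\underline G$ is the infimum of the chords, so $G-2\gamma\le\underline G\le G$. Therefore

$$G(t+v)\ge G(t)-2\gamma+\underline G'_+(t)\,v .$$

Expanding gives the claimed inequality with slope $\underline G'_+(t)-8\gamma st$.

It remains to clip this slope to $[-1,0]$. Replacing a positive slope by $0$ weakens the inequality for $v\ge0$, and monotonicity covers $v<0$. Replacing a slope below $-1$ by $-1$ weakens it for $v\le0$, and the Lipschitz property covers $v>0$. ∎

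**Proof of Lemma 4.2.** Write $\gamma=\gamma_s$ and $\eta=\gamma/44$. The coins are well defined because $s\gamma^2\le1$.

*Size.* There are at most $e^{K_s}$ starts. Since $\sum_{\zeta\in\mathbb Z}3^{-(1+\zeta^2)}\le2/3$, the sum of $3^{-\text{cost}}$ over all finite integer sequences is at most $3$. So there are at most $3^{880K_s+1}$ advice lists. Finally, $T\le880K_1s^2$ gives $\log(T+1)\lesssim K_s$.

*A pointwise bound.* Fix $u,w\in\Delta_k$ and an example $z$. Put

$$r=\langle g_z(w),u-w\rangle,\qquad a=\phi_s'(m_z(w)),\qquad Y=\ell_z(u)-\ell_z(w).$$

Let $\zeta$ be $\sqrt s\,r$ rounded toward zero. The optimal attack against $w$ is also available against $u$, so $m_z(u)\le m_z(w)+r$. Consequently $Y=X+Z$, where

$$X=\phi(m_z(w)+r)-\phi(m_z(w)),\qquad |X|\le|r|,\qquad 0\le Z\le1 .$$

We have $Y^2/2\le X^2+Z^2\le r^2+Z$. Using Lemma 4.1, then $\gamma s\ge1$, and then $sr^2\le2\zeta^2+2$, we obtain

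$$-Y+\tfrac12Y^2\le-X+r^2\le-ar+2\gamma+5\gamma sr^2\le-ar+12\gamma+10\gamma\zeta^2.\tag{7}$$

The left side has expectation $\mathsf d(w,u)$.

*A run guided by $u$.* Choose the start with $n_j=\lfloor su_j\rfloor$. Then $u_j/w_{0,j}\le1+k/s$, so $\mathrm{KL}(u\|w_0)\le\Lambda:=\log(1+k/s)$. For the analysis, run (1) on an infinite sequence of examples and coins. Let $r_t,a_t,\zeta_t$ be the quantities above for $(w_t,z_t)$.

Hoeffding's lemma and $\zeta_tr_t\ge\zeta_t^2/\sqrt s$ give

$$\mathrm{KL}(u\|w_t)-\mathrm{KL}(u\|w_{t+1})\ge\lambda_tr_t-\frac{\lambda_t^2}2\ge-\eta a_tr_t-\eta^2+\frac{\xi_t\zeta_t^2}{4s}.$$

Let $\mathbb E_t$ denote expectation given the past. Since $\mathbb E\xi_t/(4s)=11\eta\gamma$, inequality (7) shows that the expected decrease is at least

$$\eta\big(\mathsf d(w_t,u)-12\gamma-\eta+\gamma\,\mathbb E_t\zeta_t^2\big).$$

Let $\nu$ be the first time with $\mathsf d(w_t,u)\le14\gamma$. For $t<\nu$, the expected decrease is at least $\eta\gamma(1+\mathbb E_t\zeta_t^2)$. Sum up to a finite horizon, use $\mathrm{KL}\ge0$, and let the horizon grow. This gives

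$$\mathbb E\sum_{t<\nu}(1+\zeta_t^2)\le44\Lambda/\gamma^2 .$$

In particular, $\mathbb E\nu\le44K_1/\gamma^2$. The coin $\xi_t$ is independent of $(\zeta_t,\mathbf 1[t<\nu])$, so also

$$\mathbb E\sum_{t<\nu}\xi_t(1+\zeta_t^2)\le44s\Lambda\le44K_s .$$

Apply Markov's inequality to both bounds. With probability at least $0.9$, we have $\nu\le T$, and the entries $\zeta_t$ with $t<\nu$ and $\xi_t=1$ form an advice list. On this event, $w_\nu\in\mathcal C_s$. ∎

The analysis also needs sets that work for all $u$ at once. They may depend on $\mathcal D$, since the learner does not use them.

**Lemma B.1.** For each $s\in\mathbb S$, there is $\mathcal N_s\subseteq\Delta_k$ with $\log|\mathcal N_s|\le CK_s$ such that every $u\in\Delta_k$ has some $w\in\mathcal N_s$ with $\mathsf d(w,u)\le16\gamma_s$.

*Proof.* Take a $\gamma_s$-net of $\Delta_k$ in $\ell_1$ with at most $(3s)^k$ points. Take the union of $\lceil k\log(3s)\rceil$ independent copies of $\mathcal C_s$. By Lemma 4.2 and a union bound, some realization serves every net point with $\mathsf d\le14\gamma_s$. The map $u\mapsto\mathsf d(w,u)$ is 2-Lipschitz in $\ell_1$, which extends the bound to the simplex. The logarithm of the number of copies is $O(K_s)$. ∎

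**Proof of Theorem 4.3.** Let $\Sigma=\sum_{s\in\mathbb S}\psi_s$. If $S=1$, then (2) gives $\psi_1\ge1/200$, and the claim follows from $\operatorname{ex}\le1$.

Suppose $S>1$. By minimality of $S$, we have $\gamma_S\ge\gamma_{S/4}/4>50\sqrt{K_1/n}$. Thus $T<n/2$, and the first half of the sample suffices. For $s<S$, minimality also gives

$$\theta_s:=\sqrt{\frac{K_s}{n\gamma_s}}\le\frac14,\qquad \psi_s=\theta_s\gamma_s=\frac{K_s}{n\theta_s}\ge\frac{K_s}n .$$

The sequence $\theta_s$ is nondecreasing. Moreover, (2), $K_S\le4K_{S/4}$ and $\psi_1=\sqrt{K_1/n}$ imply $\gamma_S\lesssim\Sigma$.

*Chains.* Condition on $\mathcal C_S$. For $u\in\mathcal C_S$, set $u_S=u$. For $s=S/4,\dots,1$, use Lemma B.1 to choose $u_s\in\mathcal N_s$, as a function of $u_{4s}$, with $\mathsf d(u_s,u_{4s})\le16\gamma_s$. The link $Y_s=\ell_z(u_{4s})-\ell_z(u_s)$ then satisfies

$$\mathbb EY_s^2\le2\big(\operatorname{ex}(u_{4s})-\operatorname{ex}(u_s)\big)+32\gamma_s.\tag{8}$$

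There are at most $e^{CK_s}$ links at scale $s$, and at most $e^{CK_1}$ roots $u_1$.

Let $\widehat{\mathbb E}$ and $\widehat L$ refer to the second half of the sample. Apply Bernstein's inequality to the links and Hoeffding's inequality to the roots. Since $K_s\ge\log(s+1)$, the failure probabilities can be summed over scales. With probability at least $0.9$, all chains satisfy $|\widehat L(u_1)-L(u_1)|\le C\psi_1$ and

$$|(\widehat{\mathbb E}-\mathbb E)Y_s|\le C\Big(\sqrt{\frac{K_s\,\mathbb EY_s^2}n}+\frac{K_s}n\Big)\le\theta_s\,\mathbb EY_s^2+C'\psi_s.\tag{9}$$

Every point of a chain lies in $\Delta_k$ and so has nonnegative excess risk. Because $\theta_s$ is nondecreasing, summation by parts gives

$$\sum_{s<S}\theta_s\big(\operatorname{ex}(u_{4s})-\operatorname{ex}(u_s)\big)\le\theta_{S/4}\operatorname{ex}(u)\le\tfrac14\operatorname{ex}(u).$$

Combining this with (8) and (9), we find that every $u\in\mathcal C_S$ satisfies

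$$|\widehat L(u)-L(u)|\le\tfrac12\operatorname{ex}(u)+C\Sigma.\tag{10}$$

*Validation.* Apply Lemma 4.2 to a minimizer of $L$. With probability at least $0.9$, some $w\in\mathcal C_S$ has $\operatorname{ex}(w)\le14\gamma_S$. Since $\widehat L(\hat\beta)\le\widehat L(w)$, inequality (10) gives

$$\operatorname{ex}(\hat\beta)\le3\operatorname{ex}(w)+4C\Sigma\lesssim\Sigma .$$

The two events hold together with probability at least $0.8$. ∎
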